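# A dichotomy for hereditary classes of all-different systems closed under unions and common variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of an all-different system with the inclusion property is described by simple sum inequalities, and a greedy algorithm optimizes over it. Such systems are built by two operations: taking a disjoint union, and adding a variable to all constraints. We classify the hereditary classes of conflict graphs that are closed under these operations. If the class contains neither the path $P_4$ nor the cycle $C_4$, the sum inequalities on cliques still give the convex hull. In every other case, linear optimization is strongly NP-hard and there are no extended formulations of polynomial size. When the domain is at least twice as large as the largest clique, the same holds with $P_4$ as the only obstruction. For unit costs, we prove a second dichotomy, for the classes generated from finitely many graphs by unions and joins. It implies that minimum sum coloring and cluster deletion are NP-hard on $P_4$-sparse graphs.

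*Keywords:* all-different constraint, convex hull, extended formulation, sum coloring, dichotomy
*MSC:* 90C10, 90C27, 90C60

## 1. Introduction

An *all-different system* consists of variables $x_1,\dots,x_n$ with domain $[d]=\{1,\dots,d\}$ and sets $N_1,\dots,N_m\subseteq[n]$. The variables in each $N_i$ must take distinct values. Join two indices by an edge if they lie in a common $N_i$. The solutions are then the proper colorings of this *conflict graph* $G=(V,E)$, and their convex hull is

$$P(G,d)=\operatorname{conv}\{x\in[d]^V : x_u\ne x_v \text{ for all } uv\in E\}.$$

Write $x(S)=\sum_{v\in S}x_v$. Every solution satisfies

$$x(S)\ge 1+2+\dots+|S|,\qquad S\text{ a clique of }G, \tag{1}$$
$$x(S)\le d+(d-1)+\dots+(d-|S|+1),\qquad S\text{ a clique of }G. \tag{2}$$

For a single constraint, (1)–(2) describe the convex hull, as shown by Williams and Yan [18]. Magos, Mourtos and Appa [12] extended this to systems with the *inclusion property*. Here the variables split into two sets $T$ and $U$, such that the sets $T_i=N_i\cap T$ form a chain and the sets $U_i=N_i\cap U$ are pairwise disjoint. They also found further facets for systems without this property. Di Summa [6] gave a short proof of the convex-hull result and established total dual integrality. His greedy algorithm depends only on the sorted list of total costs of the color classes, which he calls the pseudo-cost pattern.

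When (1)–(2) fail, one may hope to recover the convex hull with more inequalities or with additional variables, and to replace the greedy algorithm with a better one. We show that this hope fails for every hereditary class that allows the operations behind the inclusion property.

Call a nonempty class of graphs *closed* if it is closed under taking induced subgraphs, taking disjoint unions, and adding a universal vertex. The last operation adds one variable to all constraints. The smallest closed class consists of the *trivially perfect* graphs, which are the graphs with no induced $P_4$ or $C_4$. It contains the conflict graphs of all systems with the inclusion property. The *cographs*, which have no induced $P_4$, also form a closed class, as do the interval, chordal, permutation and perfect graphs (see [3]).

Our main result, Theorem 4, says that *the smallest closed class is the only tractable one*. On any other closed class, linear optimization over $P(G,d)$ is strongly NP-hard, and some of these polytopes require extended formulations of size $2^{\Omega(\sqrt n/\log n)}$. If we only allow $d\ge2\omega(G)$, where $\omega(G)$ is the clique number, the tractable closed classes are exactly the classes of cographs. Thus, in both settings, a closed class has compact formulations if and only if (1)–(2) already describe its convex hulls. Unless P = NP, this is also equivalent to polynomial solvability. We make no claim about classes that are not closed, such as forests.

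The tractable side is a rather direct extension of known arguments: see [6], Jansen's algorithm for cographs [10], and the dual result for unit costs in [8]. Our contribution is the converse. Hardness was known for large closed classes, such as the interval graphs [14]. We show that a single induced $P_4$ or $C_4$ in the class is enough.

With unit costs and an unrestricted domain, the problem is known as *minimum sum coloring*; see [5] for recent work on its complexity. Here the graph $P_4$ is harmless, and the boundary is determined by patterns. We prove that, on a class generated from finitely many graphs by unions and joins, the problem is NP-hard unless each generator has a pattern that majorizes all its other patterns. In the latter case a greedy algorithm solves it. Bonomo and Valencia-Pabon [2] studied the maximal patterns of $P_4$-sparse graphs. They obtained an exact algorithm for a subclass and a 2-approximation for the whole class. A similar partial result for cluster deletion appears in [1]. To the best of our knowledge, the complexity of both problems on $P_4$-sparse graphs has remained open. We show that both are NP-hard.

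Section 2 treats the tractable classes, and Section 3 proves the dichotomy for closed classes. Unit costs are the subject of Section 4. In Section 5 we complement the hardness results with an approximation scheme for nonnegative costs, an unrestricted domain and bounded clique-width.

## 2. The tractable classes

All colorings are proper. We write $G_1\cup G_2$ for the disjoint union of two graphs, and $G_1\vee G_2$ for their *join*, in which all edges between them are added. We use two standard facts [3]. A trivially perfect graph is disconnected or has a universal vertex. A cograph with at least two vertices is the union or the join of two smaller cographs.

**Proposition 1.** *Assume that $G$ is trivially perfect and $d\ge\omega(G)$, or that $G$ is a cograph and $d\ge2\omega(G)$. Then (1)–(2) describe $P(G,d)$. Moreover, $P(G,d)$ has an extended formulation of size $O(n^2)$, and linear optimization over it takes polynomial time.*

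*Proof.* For the induction we allow any real values $e_1\le\dots\le e_d$, with $d\ge\omega(G)$. Let $P(G,e)$ be the convex hull of the vectors obtained from $d$-colorings by replacing each color $k$ with $e_k$. The *lower* and *upper inequalities for $e$* bound $x(S)$, for every clique $S$, by the sums of the $|S|$ smallest and the $|S|$ largest entries of $e$.

*Claim 1. If $G$ is trivially perfect and $x$ satisfies the lower and upper inequalities for $e$, then $x\in P(G,e)$.*

A single vertex is trivial, and a disjoint union gives a Cartesian product. So let $v$ be a universal vertex and let $d\ge2$. Choose $j$ with $e_j\le x_v\le e_{j+1}$. Obtain $e'$ from $e$ by replacing the two entries $e_j,e_{j+1}$ with the single entry $e_j+e_{j+1}-x_v$.

Let $S$ be a clique of $G-v$. Its lower inequality for $e'$ is the lower inequality for $e$ of the clique $S$ if $|S|<j$, and of the clique $S\cup\{v\}$ otherwise. The upper inequalities are symmetric. By induction, the restriction of $x$ lies in $P(G-v,e')$.

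Now extend a generator of $P(G-v,e')$ by the entry $x_v$. The result is a convex combination of the two generators of $P(G,e)$ in which $v$ and the $j$th class receive $e_j$ and $e_{j+1}$, in either order. ◇

*Claim 2. If $G$ is a cograph and $x$ satisfies the lower inequalities for $e$, then $x\ge x'$ for some $x'\in P(G,e)$.*

Only the case $G=G_1\vee G_2$ needs an argument. For $0\le k\le\omega(G_i)$, let $\ell_i(k)$ be the minimum of $x(S)$ over the $k$-cliques of $G_i$. Let $\hat\ell_i$ be the greatest convex minorant of $\ell_i$, and let $e^i$ be its vector of increments. Then $e^i$ is nondecreasing, and $x$ satisfies the lower inequalities for $e^i$ on $G_i$.

We have $\ell_1(k)+\ell_2(l)\ge e_1+\dots+e_{k+l}$. The right-hand side is convex in $k$ and in $l$, so we may replace $\ell_1$ with $\hat\ell_1$ and then $\ell_2$ with $\hat\ell_2$. Hence any $k$ entries of $(e^1,e^2)$ sum to at least $e_1+\dots+e_k$. It follows that $(e^1,e^2)$ is componentwise at least a convex combination of permutations of $(e_1,\dots,e_{\omega(G)})$ (see [16, Chapter 44]). Every point of $P(G_1,e^1)\times P(G_2,e^2)$ therefore dominates a point of $P(G,e)$, and induction applies. ◇

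Claim 1 gives the description for trivially perfect graphs. Now let $G$ be a cograph, let $\omega=\omega(G)$ and $d\ge2\omega$. Fix a cost vector $c$ and a solution $x$ of (1)–(2). By Claim 2, the vertices with $c_v\ge0$ can be colored from $[\omega]$ at no greater cost than they have in $x$. By symmetry, the same holds for the other vertices and the $\omega$ largest colors. The two sets of colors are disjoint, so we obtain a coloring of cost at most $cx$. As $c$ is arbitrary, $x\in P(G,d)$.

For the formulation, take a binary decomposition of $G$ into unions and joins. Introduce a variable $y_{J,k}$ for each graph $J$ in the decomposition and each $0\le k\le\omega(J)$. Set $y_{J,0}=0$ and $y_{\{v\},1}=x_v$. Impose $y_{J,k}\le y_{J_i,k}$ if $J=J_1\cup J_2$, and $y_{J,k+l}\le y_{J_1,k}+y_{J_2,l}$ if $J=J_1\vee J_2$, whenever these variables exist. The largest possible value of $y_{J,k}$ is the minimum of $x(S)$ over the $k$-cliques of $J$, and these values can be attained simultaneously. Thus the constraints $y_{G,k}\ge k(k+1)/2$ express (1). The same system for $d+1-x$ expresses (2). There are $O(n^2)$ constraints, and linear programming finds an optimal vertex of $P(G,d)$. □

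## 3. Hardness and extension complexity

Let $F$ be a graph on $[p]$, with stability number $\alpha(F)$ and stable set polytope $\operatorname{STAB}(F)$. We represent each vertex of $F$ by a variable that belongs to all constraints and chooses between two consecutive values.

Fix an integer $\Delta\ge2$. Take cliques $R=\{r_1,\dots,r_p\}$ and $B=\{b_1,\dots,b_{p\Delta}\}$, and a graph $C_{ij}$ for every edge $ij$ of $F$. Define

$$G=R\vee\Big(B\cup\bigcup_{ij\in E(F)}C_{ij}\Big), \tag{3}$$

and let $d\ge p(\Delta+1)$.

For $s\in\{0,1\}^p$, list $b_1,\dots,b_{p\Delta}$ in this order. Insert $r_i$ immediately before $b_{i\Delta}$ if $s_i=0$, and immediately after it if $s_i=1$. A coloring of $G$ has *type $s$* if it gives the colors $1,2,\dots,p(\Delta+1)$ to this list, in order. In such a coloring,

$$x_{r_i}=i(\Delta+1)-1+s_i,\qquad x_{b_{i\Delta}}=i(\Delta+1)-s_i. \tag{4}$$

Let $e_1(s)<e_2(s)<\cdots$ be the positive integers not used on $R$, and put $e_0(s)=0$. Each $e_k(s)$ is an affine function of $s$, and

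$$e_{k+1}(s)-e_k(s)=\begin{cases}2&\text{if }k=i\Delta-1+s_i\text{ for some }i\in[p],\\ 1&\text{otherwise.}\end{cases} \tag{5}$$

We call $C_{ij}$, together with integer costs on its vertices, a *gadget* if, for all $s\in\{0,1\}^p$, the minimum cost of coloring it with the values $e_k(s)\le d$ equals

$$\lambda_{ij}(s)+\delta_{ij}s_is_j. \tag{6}$$

Here $\lambda_{ij}$ must be affine and $\delta_{ij}\ge1$.

**Lemma 2.** *Assume that every $C_{ij}$ is a gadget, and let $W$ be the sum of the absolute values of all gadget costs.*

(a) *The projection onto $\mathbb R^R$ of some face of $P(G,d)$ is a translate of $\operatorname{STAB}(F)$.*

(b) *Given the functions $\lambda_{ij}$, one can compute in polynomial time an integer $c_0$ and positive integer costs on $R\cup B$, of magnitude $O(p\Delta(W+1))$, such that the minimum cost over $P(G,d)$ is $c_0-\alpha(F)$.*

*Proof.* (a) Partition $R\cup B$ into $p\Delta$ blocks. The $k$th block is $\{b_k,r_i\}$ if $k=i\Delta$, and $\{b_k\}$ otherwise. For every $k$, set inequality (1) at equality for the union of the first $k$ blocks. This defines a face $\Phi$, and the colorings in $\Phi$ are exactly those that have a type.

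By (4), $s$ is an affine function of $x$ on $\Phi$. By (6), the linear inequalities

$$\sum_{v\in C_{ij}}c_vx_v\ge\lambda_{ij}(s),\qquad ij\in E(F),$$

are valid for $\Phi$. Setting them at equality gives a face of $\Phi$. Once $s$ is fixed, the gadgets can be colored independently. Hence this face contains a coloring of type $s$ if and only if $s_is_j=0$ for all $ij\in E(F)$. Now apply (4).

(b) Write $\sum_{ij}\lambda_{ij}(s)=\Lambda_0+\sum_i\Lambda_is_i$. Passing from $s=0$ to the $i$th unit vector changes one available value by one and leaves all products in (6) at zero. Thus $\Lambda_i$ is an integer with $|\Lambda_i|\le W$. Put $M=2W+3$ and

$$c_{b_k}=M(p\Delta+1-k),\qquad c_{r_i}=c_{b_{i\Delta}}-\Lambda_i-1.$$

A color class contains at most one vertex of $R\cup B$. If it meets the $k$th block, its total cost is within $W+1$ of $M(p\Delta+1-k)$. If it meets no block, its total cost is at most $W$. In an optimal coloring, the total costs of the classes $1,\dots,d$ are nonincreasing, since any two colors can be exchanged. By the choice of $M$, every optimal coloring therefore has a type.

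By (4) and (6), the best coloring of type $s$ costs

$$c_0-\sum_{i\in[p]}s_i+\sum_{ij\in E(F)}\delta_{ij}s_is_j,$$

where $c_0$ is the optimal cost for type $0$. If $s_i=s_j=1$ for an edge $ij$, resetting $s_i$ to zero does not increase this expression. Its minimum is thus $c_0-\alpha(F)$. □

To construct gadgets, we use the fact that, for a given partition into color classes, it is optimal to assign increasing values to the classes in order of nonincreasing total cost. This sorted list of costs is the *pattern* of the partition.

**Theorem 3.** *Let $H$ be $P_4$ or $C_4$. For every graph $F$ on $[p]$, one can construct in polynomial time a graph $G$ of the form (3) with the following properties. Each $C_{ij}$ is the join of $H$ with a clique, $G$ has $O(p+p|E(F)|)$ vertices, and $\omega(G)=3p$. For $d=3p$, every $C_{ij}$ is a gadget with costs of absolute value at most $4$. If $H=P_4$, the costs are positive and the same holds for every $d\ge3p$.*

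*Proof.* Let $\Delta=2$. Fix an edge $ij$ with $i<j$, and put $k=2i-1$ and $l=2j-1$. Let $C_{ij}=K\vee H$, where the clique $K$ is specified below. In patterns, exponents denote repetition.

*Case 1: $H=P_4$.* Give the vertices of the path the costs $2,1,1,2$, in order. Let $K$ have $k-1$ vertices of cost $4$ and $l-k-1$ vertices of cost $2$.

The bipartition of the path has pattern $(3,3)$. Putting the two ends in one class gives $(4,1,1)$. Every other partition into stable sets refines the bipartition, and can be ignored because the costs are positive. So the minimum cost is attained by one of the patterns

$$\gamma=(4^{k-1},3,3,2^{\,l-k-1},0),\qquad \gamma'=(4^{k-1},4,2^{\,l-k-1},1,1).$$

Both can be used, since at least $2p\ge l+1$ values are available.

*Case 2: $H=C_4$.* Give one pair of opposite vertices the costs $2,-1$, and the other pair the costs $1,-2$. Let $K$ have $k-1$ vertices of cost $2$, $l-k-1$ vertices of cost $0$, and $2p-l-1$ vertices of cost $-2$.

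There are $2p$ available values and $|K|=2p-3$, so exactly three values are left for the cycle. At most one of the two pairs can be split. The possible patterns of the cycle are therefore $(1,1,-2)$, $(2,-1,-1)$ and, counting an empty class, $(1,0,-1)$. The last is a convex combination of two permutations of the first, so it can be ignored. We are left with

$$\gamma=(2^{k-1},1,1,0^{\,l-k-1},(-2)^{2p-l}),\qquad \gamma'=(2^{k},0^{\,l-k-1},-1,-1,(-2)^{2p-l-1}).$$

In both cases, $\gamma'-\gamma$ has the entries $1,-1,-1,1$ in positions $k,k+1,l,l+1$ and is zero elsewhere. By (5),

$$(\gamma'-\gamma)\cdot e(s)=-(2-s_i)+(2-s_j)=s_i-s_j.$$

The minimum cost is thus

$$\gamma\cdot e(s)+\min\{0,s_i-s_j\}=\gamma\cdot e(s)-s_j+s_is_j,$$

which has the form (6). Finally, $|K|\le2p-3$ in both cases, which gives the order and the clique number of $G$. □

**Theorem 4.** *Let $\mathcal G$ be a closed class, and consider the polytopes $P(G,d)$ with $G\in\mathcal G$ and $d\ge\omega(G)$.*

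(a) *If every graph in $\mathcal G$ is trivially perfect, these polytopes are described by (1)–(2), have extended formulations of size $O(n^2)$, and admit linear optimization in polynomial time.*

(b) *Otherwise, linear optimization over them is strongly NP-hard, and infinitely many of them require extended formulations of size $2^{\Omega(\sqrt n/\log n)}$.*

*If only the polytopes with $d\ge2\omega(G)$ are considered, the same statements hold with "a cograph" in place of "trivially perfect".*

*Proof.* In both settings, (a) is Proposition 1.

In (b), the class $\mathcal G$ contains a graph $H\in\{P_4,C_4\}$, and in the second setting we can take $H=P_4$. The graphs of Theorem 3 are built from copies of $H$ and single vertices by taking unions and adding universal vertices, so they belong to $\mathcal G$. Take $d=3p$ in the first setting and $d=6p$ in the second. Lemma 2(b) reduces the maximum stable set problem to linear optimization over $P(G,d)$, with polynomially bounded numbers.

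For the lower bound, recall that extension complexity does not increase when we pass to a face or a projection (see [7]). Göös, Jain and Watson [9] constructed graphs $F$ of bounded degree on $p$ vertices for which $\operatorname{STAB}(F)$ has extension complexity $2^{\Omega(p/\log p)}$. For these graphs $n=O(p^2)$, and Lemma 2(a) gives the bound. □

### 3.1. A remark

Theorem 3 also shows how little the inclusion property can be relaxed. Assume that $T_1=\dots=T_m$. Instead of asking that the sets $U_i$ be pairwise disjoint, divide them into groups, and ask only that sets in different groups be disjoint.

If every group has at most two sets, the conflict graph is trivially perfect and Proposition 1 applies. If groups of three are allowed, we obtain the systems of Theorem 3 with $H=P_4$. Indeed, take $T=R$, one group $\{B\}$, and for each gadget the three sets $K\cup\{u,v\}$, where $uv$ is an edge of the path. Groups of three thus already give both conclusions of Theorem 4(b).

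## 4. Unit costs

We now minimize $\sum_vx_v$ with no upper bound on the colors. A pattern of a graph $H$ on $q$ vertices is then the nonincreasing list $\gamma$ of class sizes of a coloring, padded with zeros to length $q$. Define

$$h_\gamma(t)=\sum_{l=1}^q\max\{\gamma_l-t,0\}=\max_{0\le l\le q}\,(\gamma_1+\dots+\gamma_l-lt).$$

A pattern $\gamma$ *majorizes* $\gamma'$ if each of its prefix sums is at least the corresponding prefix sum of $\gamma'$. Equivalently, $h_\gamma(t)\ge h_{\gamma'}(t)$ for all real $t$ (see [13]). A pattern of $H$ is *dominant* if it majorizes all patterns of $H$. A dominant pattern minimizes the color sum $\sum_ll\gamma_l$.

The gadgets of Section 3 came from two patterns neither of which majorizes the other. We now show that every failure of dominance yields a gadget.

**Lemma 5.** *Let $H$ be a graph with no dominant pattern. There are integers $N$ and $\Delta$, depending only on $H$, with the following property. For all $1\le i<j\le p$, one can compute in polynomial time a clique $K$ with $O(p)$ vertices and bounded positive integer costs such that $K\vee H$, with cost $N$ on each vertex of $H$, is a gadget for $ij$ whenever $d\ge p+|K|+|V(H)|$. The function $\lambda_{ij}$ can also be computed in polynomial time.*

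*Proof.* We proceed in four steps.

*Step 1: two incompatible thresholds.* Let $q=|V(H)|$. Let $\Gamma$ be the set of patterns of $H$, each multiplied by $N$, and let $w=Nq$. Put

$$\bar h=\max_{\gamma\in\Gamma}h_\gamma,\qquad \eta_\gamma=\bar h-h_\gamma\ge0.$$

The breakpoints of $\bar h$ are rational and scale with $N$, so we choose $N$ to make them integers. Each $\eta_\gamma$ is then linear between consecutive integers, is integral at integers, and vanishes for $t\le0$ and for $t\ge w$. By assumption, no $\eta_\gamma$ vanishes everywhere.

Choose a shortest interval $[t^-,t^+]$ with integer ends on which no $\eta_\gamma$ vanishes identically. By minimality, $0<t^-$ and $t^+<w$. Also $t^+-t^-\ge2$, because an $\eta_\gamma$ that vanishes at the midpoint of two consecutive integers vanishes on the whole interval between them. Call the integers strictly between $t^-$ and $t^+$ *inner*, and define

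$$\Gamma'=\{\gamma\in\Gamma:\eta_\gamma(t)=0\text{ for every inner }t\}.$$

The choice of the interval gives the following property:

(∗) Some $\gamma\in\Gamma'$ has $\eta_\gamma(t^+)=0$, some $\gamma\in\Gamma'$ has $\eta_\gamma(t^-)=0$, and no $\gamma\in\Gamma'$ has both.

*Step 2: the cost of $K\vee H$.* The costs $z_1\ge z_2\ge\cdots$ on $K$ begin with $a\ge0$ copies of $w$. Then, for $t=t^+,t^+-1,\dots,t^-$, there is a run of $L_t+q-1$ copies of $t$. The integers $a$ and $L_t\ge1$ will be chosen later. Put $z_k=w$ for $k\le0$ and $z_k=0$ for $k>|K|$.

The *window* of an index $k\ge0$ is $(z_{k-q+1},\dots,z_k)$. Define

$$\pi_\gamma(k)=w-\max_{0\le l\le q}\big(\gamma_1+\dots+\gamma_l-z_{k-l+1}-\dots-z_k\big).$$

This is an integer in $[0,w]$ that depends only on $\gamma$ and on the window of $k$. If the window is constant with value $t$, then

$$\pi_\gamma(k)=w-\bar h(t)+\eta_\gamma(t). \tag{7}$$

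In particular, $\pi_\gamma(k)=w$ if $t=w$, and $\pi_\gamma(k)=0$ if $t=0$.

The patterns of $K\vee H$ are obtained by merging $(z_k)_{k\ge1}$ with some $\gamma\in\Gamma$. The $k$ largest entries of the merged list sum to $z_1+\dots+z_k+w-\pi_\gamma(k)$. To see this, let $l$ count the entries taken from $\gamma$; the terms with $l>k$ do not affect the maximum, since no entry of $\gamma$ exceeds $w$. Summing by parts and using (5), we find that the minimum cost of $K\vee H$ for type $s$ is

$$\sum_{k\ge1}z_ke_k(s)+\min_{\gamma\in\Gamma}\Big(\sum_{k\ge0}\pi_\gamma(k)+\sum_{r=1}^p\pi_\gamma(r\Delta-1+s_r)\Big). \tag{8}$$

The first term is affine in $s$.

Every run has length at least $q$, so the list of nonconstant windows does not depend on $a$ or on the $L_t$. Let $\kappa_\gamma\ge0$ be the sum of $\pi_\gamma$ over these windows. For $t^-\le t\le t^+$, exactly $L_t$ windows are constant with value $t$. By (7), up to a term independent of $\gamma$,

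$$\sum_{k\ge0}\pi_\gamma(k)\quad\text{equals}\quad\kappa_\gamma+\sum_{t=t^-}^{t^+}L_t\,\eta_\gamma(t). \tag{9}$$

*Step 3: a positive interaction.* The *mixed difference* of a function $\psi$ on a rectangle $[\mu,\mu']\times[\nu,\nu']$ with integer corners is

$$\psi(\mu',\nu')-\psi(\mu',\nu)-\psi(\mu,\nu')+\psi(\mu,\nu).$$

It is the sum of the mixed differences on the unit squares of the rectangle. Consider

$$\psi(\mu,\nu)=\min_{\gamma\in\Gamma'}\big(\kappa_\gamma+\mu\,\eta_\gamma(t^+)+\nu\,\eta_\gamma(t^-)\big).$$

By (∗), $\psi(\mu,1)$ and $\psi(1,\mu)$ stay bounded as $\mu$ grows, whereas $\psi(\mu,\mu)\ge\mu$. So the mixed difference of $\psi$ is positive on a large square, and hence on some unit square $[\mu,\mu+1]\times[\nu,\nu+1]$ with $\mu,\nu\ge1$. Fix these $\mu$ and $\nu$, and set $L_{t^+}=\mu$ and $L_{t^-}=\nu$.

Let $b$ be the last index with $z_b=t^-+1$. For $0\le u,v\le q$, the windows of $a+u$ and $b+v$ depend only on $u$ and $v$. Therefore the function

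$$\theta(u,v)=\min_{\gamma\in\Gamma'}\big(\kappa_\gamma+\mu\,\eta_\gamma(t^+)+\nu\,\eta_\gamma(t^-)+\pi_\gamma(a+u)+\pi_\gamma(b+v)\big)$$

does not depend on $a$ or on the inner $L_t$.

The windows of $a$, $a+q$, $b$ and $b+q$ are constant, with values $w$, $t^+$, $t^-+1$ and $t^-$. Moreover, $\eta_\gamma(w)=\eta_\gamma(t^-+1)=0$ for $\gamma\in\Gamma'$. By (7), the mixed difference of $\theta$ on $[0,q]^2$ equals that of $\psi$ on the chosen unit square, so it is positive. We can thus fix $u,v\in\{0,\dots,q-1\}$ such that $\theta$ has mixed difference $\delta\ge1$ on $[u,u+1]\times[v,v+1]$.

*Step 4: placing the gadget.* Fix an integer $L>\max_\gamma\kappa_\gamma+(\mu+\nu+2)w$. Let $\Delta_0$ be the total length of the runs for $t^+,\dots,t^-$ when all inner $L_t$ equal $L$, and put $\Delta=\Delta_0+q$. All choices so far depend only on $H$.

Given $i<j$, set $a=i\Delta-1-u$. Set $L_t=L$ for all inner $t\ne t^+-1$, and choose $L_{t^+-1}$ so that $b=j\Delta-1-v$. Since $b-a\ge\Delta_0$, we have $L_{t^+-1}\ge L$.

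In (8), the terms $r=i$ and $r=j$ are now $\pi_\gamma(a+u+s_i)$ and $\pi_\gamma(b+v+s_j)$. For any other $r$, the relevant window uses only indices in $[r\Delta-q,r\Delta]$. The run of $t^+-1$ starts at an index at most $i\Delta+\Delta_0$ and ends at an index at least $(j-1)\Delta$. Also $a\ge(i-1)\Delta$ and $|K|<j\Delta+\Delta_0$. Hence the window is constant, with value $w$ if $r<i$, value $t^+-1$ if $i<r<j$, and value $0$ if $r>j$. By (7), each of these terms is a constant plus a nonnegative quantity that vanishes for $\gamma\in\Gamma'$.

Remove these constants, and the one in (9), from the minimum in (8). What remains is at least $L$ for $\gamma\notin\Gamma'$, and less than $L$ for $\gamma\in\Gamma'$. The minimum is therefore attained in $\Gamma'$, where it equals $\theta(u+s_i,v+s_j)$. This is an affine function of $s$ plus $\delta s_is_j$, as required. As $|\Gamma|$ is a constant, (8) can be evaluated in polynomial time, which gives $\lambda_{ij}$. □

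For a set $\mathcal H$ of graphs, let $\langle\mathcal H\rangle$ be the class generated from single vertices and the members of $\mathcal H$ by disjoint unions and joins.

**Theorem 6.** *Let $\mathcal H$ be a fixed finite set of graphs. If every member of $\mathcal H$ has a dominant pattern, minimum sum coloring is solvable in polynomial time on $\langle\mathcal H\rangle$. Otherwise it is NP-hard on $\langle\mathcal H\rangle$.*

*Proof.* The patterns of a join are the merges of patterns of its two parts, and the functions $h_\gamma$ add under merging. Every pattern of a disjoint union is majorized by an entrywise sum of patterns of its two parts. Each such sum is itself a pattern, and prefix sums add. Consequently, a join or a union has a dominant pattern if and only if both parts do, and this pattern is their merge or their sum.

Assume that all members of $\mathcal H$ have dominant patterns. Then so does every $G\in\langle\mathcal H\rangle$. Decompose $G$ by unions and joins as far as possible. Each remaining piece has a dominant pattern, and is a single vertex or lies within a copy of a member of $\mathcal H$. We color the pieces by enumeration and combine the colorings as above.

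Now assume that some $H\in\mathcal H$ has no dominant pattern. Lemmas 5 and 2(b) reduce the maximum stable set problem to minimizing $cx$ over the colorings of a graph (3), with unrestricted colors. The costs are positive, integral and polynomially bounded.

Replace each copy of $H$ with $N$ mutually nonadjacent copies of $H$, and each other vertex $v$ with $c_v$ nonadjacent copies of $v$. In each replacement, the copies have the same outside neighbors as the original. The new graph belongs to $\langle\mathcal H\rangle$. All copies created by one replacement can be recolored like the cheapest of them. Hence the minimum color sum of the new graph equals the minimum of $cx$. □

*Cluster deletion* asks for the fewest edges whose removal leaves a disjoint union of cliques. Equivalently, it asks for a pattern $\gamma$ of the complement that maximizes $\sum_l\gamma_l^2$. The reduction in the next proof is that of Galesi, Huynh, Patey and Ranjbar [8], who used it for permutation graphs.

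**Corollary 7.** *Let $\mathcal H$ be a fixed finite set of graphs. Cluster deletion on $\langle\mathcal H\rangle$ is solvable in polynomial time if the complement of every member of $\mathcal H$ has a dominant pattern, and is NP-hard otherwise.*

*Proof.* Let $\overline{\mathcal H}$ be the set of complements of the members of $\mathcal H$. Complementation maps $\langle\mathcal H\rangle$ onto $\langle\overline{\mathcal H}\rangle$. A dominant pattern maximizes $\sum_l\gamma_l^2$, so the algorithm above gives the first statement.

For the second, let $G\in\langle\overline{\mathcal H}\rangle$ have $n$ vertices. Take its disjoint union with the complete multipartite graph whose parts have sizes $n^2(n+1-l)$, $l\in[n]$. This union is in $\langle\overline{\mathcal H}\rangle$. Its largest sum of squares is the maximum, over the patterns $\gamma$ of $G$, of

$$\sum_l\big(n^2(n+1-l)+\gamma_l\big)^2=\text{constant}-2n^2\sum_ll\gamma_l+\sum_l\gamma_l^2.$$

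The last sum lies in $[0,n^2]$, so this maximum determines the minimum color sum of $G$. Apply Theorem 6. □

A graph is *$P_4$-sparse* if every five vertices contain at most one induced $P_4$.

**Corollary 8.** *Minimum sum coloring and cluster deletion are NP-hard on $P_4$-sparse graphs.*

*Proof.* Let $H$ consist of a triangle $u_1u_2u_3$ and a stable set $\{v_1,v_2,v_3\}$, with $v_i$ adjacent to $u_j$ for $i\ne j$. Its induced $P_4$'s are the three sets $\{u_i,u_j,v_i,v_j\}$, so $H$ is $P_4$-sparse. Its only stable set of size three is $\{v_1,v_2,v_3\}$, so a dominant pattern would have to be $(3,1,1,1)$. But this does not majorize the pattern $(2,2,2)$ of the classes $\{u_i,v_i\}$. Since $P_4$-sparse graphs are closed under unions, joins and complements, Theorem 6 and Corollary 7 apply. □

## 5. An approximation scheme

The hard instances above have bounded clique-width, and so do all $P_4$-sparse graphs [4]. We close by showing that, for nonnegative costs and an unrestricted domain, such instances can be approximated arbitrarily well. This improves the factor 2 of [2]. The proof combines the restart technique of Sitters [17] with dynamic programming in the style of Kobler and Rotics [11].

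**Theorem 9.** *On every class of bounded clique-width, minimizing $cx$ over the colorings in $P(G,d)$ admits a polynomial-time approximation scheme when $c\ge0$ and $d\ge n$.*

*Proof.* Fix an integer $L\ge2$. For a positive integer $t$, let $\bar t$ be $t$ rounded up to $L$ significant binary digits, so that $\bar t\le(1+2/L)t$. We try every $\sigma\in\{0,\dots,L-1\}$. Put $\tau_0=0$ and $\tau_j=2^{\sigma+(j-1)L}$ for $j\in[J]$, where $J$ is the first index with $\tau_J\ge n$.

In round $j$ we compute, from scratch, a partial coloring of $G$ with colors in $[\tau_j]$ and minimum total price. A vertex $v$ pays $c_v\max\{\bar t-\tau_{j-1},0\}$ if it gets color $t$, and $c_v(2\tau_j-\tau_{j-1})$ if it is left uncolored. In round $J$ all vertices must be colored.

Each round takes polynomial time. The colors fall into a constant number of groups of equal price, and a clique-width expression with a constant number of labels can be computed in polynomial time [15]. A state of the dynamic program records, for each group and each set of labels, how many colors of the group appear on exactly that set of labels. Relabeling updates these counts. Adding all edges between two labels discards the states in which some color appears on both. For a disjoint union, we enumerate how many colors of each group have each pair of label sets. There are polynomially many states and transitions.

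If $v$ is first colored in round $j$, with color $t$, set $x_v=\tau_1+\dots+\tau_{j-1}+t$. This is a proper coloring, and deleting unused colors brings it into $[n]$ at no extra cost. Since

$$\sum_{1\le i<j}(2\tau_i-\tau_{i-1})=(\tau_1+\dots+\tau_{j-1})+\tau_{j-1},$$

vertex $v$ pays at least $c_vx_v$ over all rounds.

Let $x^*$ be an optimal coloring with colors in $[n]$. Its restriction to the colors in $[\tau_j]$ is feasible in round $j$. With these restrictions, $v$ pays in total

$$c_v\Big(\overline{x^*_v}+\sum_{j:\,\tau_j<x_v^*}\tau_j\Big).$$

The average of the inner sum over $\sigma$ is at most $2x_v^*/L$. For the best $\sigma$ we thus have $cx\le(1+4/L)\,cx^*$. □

## References

[1] F. Bonomo, G. Durán, A. Napoli, and M. Valencia-Pabon, *A one-to-one correspondence between potential solutions of the cluster deletion problem and the minimum sum coloring problem, and its application to $P_4$-sparse graphs*, Inform. Process. Lett. 115 (2015) 600–603.

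[2] F. Bonomo and M. Valencia-Pabon, *On the minimum sum coloring of $P_4$-sparse graphs*, Graphs Combin. 30 (2014) 303–314.

[3] A. Brandstädt, V. B. Le, and J. P. Spinrad, *Graph Classes: A Survey*, SIAM, 1999.

[4] B. Courcelle, J. A. Makowsky, and U. Rotics, *Linear time solvable optimization problems on graphs of bounded clique-width*, Theory Comput. Syst. 33 (2000) 125–150.

[5] C. Dallard, D. Paulusma, and E. J. van Leeuwen, *Determining the complexity of Chromatic Sum in classes defined by a set of forbidden graphs*, arXiv:2607.00263, 2026.

[6] M. Di Summa, *A short convex-hull proof for the all-different system with the inclusion property*, Oper. Res. Lett. 43 (2015) 69–73.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM 62 (2015), Article 17.

[8] N. Galesi, T. Huynh, A. Patey, and F. Ranjbar, *Cluster deletion in cographs, permutation graphs, and graphs with bounded clique number*, arXiv:2505.00922.

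[9] M. Göös, R. Jain, and T. Watson, *Extension complexity of independent set polytopes*, SIAM J. Comput. 47 (2018) 241–269.

[10] K. Jansen, *The optimum cost chromatic partition problem*, in Algorithms and Complexity (CIAC 1997), LNCS 1203, Springer, 1997, pp. 25–36.

[11] D. Kobler and U. Rotics, *Edge dominating set and colorings on graphs with fixed clique-width*, Discrete Appl. Math. 126 (2003) 197–221.

[12] D. Magos, I. Mourtos, and G. Appa, *A polyhedral approach to the alldifferent system*, Math. Program. 132 (2012) 209–260.

[13] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[14] D. Marx, *A short proof of the NP-completeness of minimum sum interval coloring*, Oper. Res. Lett. 33 (2005) 382–384.

[15] S. Oum and P. Seymour, *Approximating clique-width and branch-width*, J. Combin. Theory Ser. B 96 (2006) 514–528.

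[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[17] R. Sitters, *Polynomial time approximation schemes for the traveling repairman and other minimum latency problems*, in Proceedings of SODA 2014, SIAM, pp. 604–616.

[18] H. P. Williams and H. Yan, *Representations of the all_different predicate of constraint satisfaction in integer programming*, INFORMS J. Comput. 13 (2001) 96–103.
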